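# Online Active Learning with Bounded Memory: Trading Storage for Pseudo-Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming active learners with general agnostic guarantees store their training data. We show that pseudo-labeled data can replace this storage. Our algorithm starts from any proper online learner with a small-loss bound for a bounded, nonincreasing margin loss, together with an upper bound on the best-in-class risk. It keeps logarithmically many copies of that learner and holds one unlabeled example at a time. On every distribution it attains a disagreement-based label bound, in terms of a margin version θ of the disagreement coefficient. Its memory does not depend on θ. The price is a longer unlabeled stream, by a factor of about θ times the learner's regret parameter.

We also prove three unconditional lower bounds on explicit noise-free problems. The factor θ in the stream length is necessary up to logarithms. Small-memory learners that ignore unrequested examples can fail where ours succeeds. Finally, if the online learner is improper, small memory can rule out all but constant-factor label savings on streams of polynomial length.

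## 1 Introduction

A streaming active learner reads unlabeled examples one by one and pays only for the labels it requests. The usual practical choice is the margin algorithm [Lewis and Gale, 1994], which requests a label when its current model is unsure. Trained by gradient steps on a surrogate loss, it stores nothing but that model. However, it has no general agnostic guarantee.

The algorithms that do have such guarantees are much heavier. DHM [Dasgupta et al., 2007] retains every example, with either its label or a *pseudo-label* that the algorithm generates. So does ALPS [DeSalvo et al., 2021], which extends DHM to surrogate losses under an assumption on a class of requester functions. IWAL and its successors [Beygelzimer et al., 2009, 2010, Huang et al., 2015] are analyzed in versions that retain the requested examples or a table indexed by the hypotheses. The labels these methods save are measured by the disagreement coefficient θ [Hanneke, 2007].

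Light algorithms with label bounds are known for special distributions [Dasgupta et al., 2005, Yan and Zhang, 2017]. Following a question of Kane et al. [2017], Hopkins et al. [2021] obtained bounded-memory learners for noise-free problems with enriched queries. In passive learning, memory lower bounds are well developed [Raz, 2017, Garg et al., 2018, 2021].

DeSalvo et al. set out to combine the practicality of the margin algorithm with agnostic guarantees. We study a precise version of that goal. If a problem can be learned passively in little memory, can it also be learned actively in little memory?

### 1.1 Contributions

We introduce LAPS (Look-Ahead with Pseudo-labels for Surrogate losses), a reduction from agnostic active learning to *proper* online learning, in which every iterate belongs to the hypothesis class (Section 3). LAPS needs an upper bound ν on the best-in-class risk, and it holds an example for a while before deciding whether to request its label.

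Suppose the online learner has regret parameter $d$ and its passive guarantee calls for $n_0$ labels. Treating the loss range and the learner's approximation ratio as constants, LAPS requests $\tilde O(\theta(n_0\nu+d))$ labels and reads $\tilde O(\theta d n_0)$ unlabeled examples. It uses the memory of logarithmically many copies of the learner (Theorem 1). For norm-bounded linear predictors, it trains only by projected gradient steps (Corollary 1).

Section 5 shows that three features of this result are necessary.

- **The longer stream.** There are problems with a small proper learner on which label savings require the product of memory and stream length to be $\tilde\Omega(\theta/\epsilon)$, where ε is the target error. LAPS matches this up to logarithms (Theorem 2a).
- **The unrequested examples.** On the same problems, a small-memory learner that trains only on requested examples needs $\Omega(1/\epsilon)$ labels, even with a much longer stream than LAPS uses (Theorem 2b).
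- **Properness.** There are problems with a small improper learner on which any savings beyond a constant factor, on streams of polynomial length, require $\Omega(\theta\log|H|\log|\mathcal X|)$ bits. This threshold is tight up to a constant (Theorem 3).

### 1.2 Main Ideas

DHM asks whether some hypothesis can contradict the pseudo-label of $x$ and still fit the past data. LAPS asks the same question about the future data, which need not be stored. It starts a fresh online learner, pushes it away from the pseudo-label of $x$, and trains it on the next examples with their pseudo-labels. It requests the label of $x$ only if this learner keeps its loss low.

The regret bound ensures that the learner survives when the best hypothesis does not support the pseudo-label. Properness ensures that it rarely survives outside the disagreement region. Most tests end early, and the same coefficient θ bounds both their mean length and the request rate.

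## 2 Preliminaries and Notation

Examples $(x,y)\in\mathcal X\times\{\pm1\}$ are i.i.d. from an arbitrary distribution, and $H$ is a class of real-valued functions on $\mathcal X$. All sets below are assumed measurable, and $\log$ has base two.

The loss is $\ell(z,y)=\varphi(yz)$, where $\varphi\ge0$ is nonincreasing and $\varphi(0)\ge1$. We assume $\ell(h(x),y)\le B$ for all $h\in H$, $x$ and $y$. Write
$$err(h)=\mathbb E\,\ell(h(x),y),\qquad er(h)=\mathbb P[\operatorname{sgn}h(x)\ne y]\le err(h).$$
The learner is given a number $\nu\le1$ such that some $h^*\in H$ has $err(h^*)\le\nu$.

**Definition 1.** *For $a\ge1$, an $(a,d)$-learner is a deterministic online algorithm whose state before round $t$ determines a predictor $g_t$, such that on every labeled sequence and for every $h\in H$,*
$$\sum_t\ell(g_t(x_t),y_t)\le a\sum_t\ell(h(x_t),y_t)+d.\tag{1}$$
*It is* proper *if always $g_t\in H$.*

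Given $n_0=d/\epsilon$ labeled examples, a random iterate of such a learner has expected risk at most $a\nu+\epsilon$. This is our passive benchmark.

**Disagreement.** Fix a margin $\mu\ge0$ and numbers $\kappa_0,\kappa$ such that, for all $h\in H$, $x$ and $y$,
$$yh(x)\le\mu\ \Longrightarrow\ \ell(h(x),-y)\le\kappa_0,\qquad\text{and}\qquad\kappa>a\kappa_0.\tag{2}$$
One may always take $\kappa_0=\varphi(-\mu)$. Let $B_\gamma$ be the set of $h\in H$ with $\mathbb E|\ell(h(x),y)-\ell(h^*(x),y)|\le\gamma$, and define
$$\theta=\max\Big\{1,\ \sup_{\gamma\ge\nu+\epsilon}\frac1\gamma\,\mathbb P\big[\exists h\in B_\gamma:\ \ell(h(x),-\operatorname{sgn}h^*(x))<\kappa\big]\Big\}.$$
The event says that some hypothesis near $h^*$ does not confidently share its sign. For binary classes with the zero-one loss we take $\mu=1/2$, $\kappa_0=0$ and $\kappa=1$. Then θ is the usual disagreement coefficient.

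**Memory.** As in Hopkins et al. [2021], a learner may request the label of an example it has kept. A learner with memory $S$ carries an $S$-bit state between rounds and has $S$ write-only *slots*. In each round it may put the current example in a slot, overwriting the contents. It may also request the labels of the examples in any slots, which empties them. A request on an empty slot returns $-1$.

Anything else the learner remembers about an example is part of its state. The round number, a read-only random seed and all computation are free. The output predictor is a function of the final state and the seed.

## 3 The LAPS Algorithm

Given a proper $(a,d)$-learner $\mathcal L$ and $\epsilon\in(0,1/2]$, set
$$\delta=\frac{\epsilon^2}{100aB},\quad\lambda=\ln\frac1\delta,\quad G=d+B\lambda,\quad K=\lceil72\lambda\rceil,\quad\zeta_j=120a(\nu+2^{-j}).$$
LAPS works in epochs. Epoch $j$ takes its pseudo-labels from a classifier $f_{j-1}$, whose error will be at most $\zeta_{j-1}$, and produces the next classifier $f_j$.

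---

**Algorithm 1: LAPS**

Let $f_0\equiv+1$. For $j=1,\dots,j^*=\lceil\log(2/\epsilon)\rceil$:

1. Set $R_j=\nu+B\zeta_{j-1}$ and $n_j=\lceil2^jG\rceil$. Start a fresh copy of $\mathcal L$, the *trainer*.
2. For $i=1,\dots,n_j$, let $h_i$ be the trainer's predictor. Read and hold the next example $x$. If TEST$(x,f_{j-1},R_j)$ returns REQUEST, request $y$ and set $y'=y$. Otherwise set $y'=f_{j-1}(x)$. Feed $(x,y')$ to the trainer.
3. Let $f_j$ be the majority vote of the signs of $K$ iterates $h_i$. Their indices are drawn independently and uniformly at the start of the epoch.

Output the iterate $\hat h$ given by the first index drawn in the last epoch.

**TEST**$(x,f,R)$. Start a fresh copy of $\mathcal L$, and write $g$ for its current predictor. Set $\Lambda=t=0$. While $t<T=\lceil G/R\rceil$:

1. If $\ell(g(x),-f(x))\ge\kappa$, make a *forced step*: add $\ell(g(x),-f(x))-a\kappa_0$ to Λ, and feed $(x,-f(x))$ to the copy.
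2. Otherwise make a *fresh step*: read the next example $x'$, increase $t$ by one, add $\ell(g(x'),f(x'))$ to Λ, and feed $(x',f(x'))$ to the copy.
3. If $\Lambda>2aRt+aG$, return PSEUDO-LABEL.

If the loop ends, return REQUEST.

---

Each forced step increases Λ by at least $\kappa-a\kappa_0>0$, so the test terminates. It uses no true labels.

## 4 Theoretical Guarantees

**Theorem 1.** *Let $\mathcal L$ be a proper $(a,d)$-learner, let $err(h^*)\le\nu\le1$ and $\epsilon\in(0,1/2]$, and let (2) hold. Then LAPS has the following properties.*

1. ***Memory.*** *It stores $2K+2$ states of $\mathcal L$, the held and current examples, $O(K)$ counters and the scalar Λ.*
2. ***Risk.*** *$\mathbb E\,er(\hat h)\le(a+1)\nu+\epsilon$. For every $\bar\mu\ge\mu$, the predictor $\bar h$ obtained by clipping $\hat h$ to $[-\bar\mu,\bar\mu]$ satisfies*
$$\mathbb E\,err(\bar h)\le(a+\Delta)\nu+\varphi(\bar\mu)+\epsilon,\qquad\Delta=\varphi(-\bar\mu)-\varphi(-\mu)+\varphi(\mu).$$
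3. ***Labels.*** *The expected number of requests is $O\big(a^2B\,\theta\,G\,(\nu/\epsilon+\log(1/\epsilon))\big)$.*
4. ***Stream.*** *The expected number of examples read is $O\big(a\,\theta\,G^2\epsilon^{-1}\log(1/\epsilon)\big)$.*

For the zero-one loss, $\bar\mu=1$ gives exactly the passive benchmark $a\nu+\epsilon$. For any loss, $\bar\mu=\mu$ exceeds the benchmark by at most $2\varphi(\mu)$. Raising μ reduces this bias and may increase θ.

For linear predictors, θ is controlled by the classical coefficient. Let $\theta_{\rm lin}\ge1$ be the zero-one disagreement coefficient of affine halfspaces around $\operatorname{sgn}h^*$, over radii at least ε.

**Corollary 1.** *Let $\|x\|\le1$ and $H=\{\langle w,\cdot\rangle:\|w\|\le W\}$, with $W\ge1$ and $err(h^*)\le\nu\le1$. With projected gradient descent as $\mathcal L$, LAPS stores $O(\log(W/\epsilon))$ vectors and achieves the following in expectation.*

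- *For the squared hinge loss $\varphi(z)=(1-z)_+^2$ and any $\beta\in(0,1]$, it has clipped risk at most $(1+5\beta)\nu+\epsilon$, using $\tilde O(W^4\beta^{-3}\theta_{\rm lin}(1+\nu/\epsilon))$ labels.*
- *For the logistic loss $\varphi(z)=\log(1+e^{-z})$, it has classification error at most $3\nu+\epsilon$, using $\tilde O(W^3\theta_{\rm lin}(1+\nu/\epsilon))$ labels.*

The proofs are in Appendix A.

### 4.1 Comparisons to DHM, IWAL and ALPS

For constant $a$ and $B$, the label bound is $\tilde O(\theta(n_0\nu+d))$. This has the same form as the bound for DHM, and its leading term has the form of those for IWAL and ALPS. LAPS needs no requester class, no constrained risk minimization and no stored sample. Unlike Hanneke and Yang [2019], we do not assume that $H$ contains the Bayes predictor. To our knowledge, no earlier reduction gives a disagreement-based agnostic bound with memory independent of θ and of the number of labels.

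There are costs. LAPS needs ν, delays its requests, pays a factor $B$, and reads a longer stream. For real-valued scores, its coefficient can exceed the one defined by signs alone. With unrestricted memory and the zero-one loss, Hanneke [2025] removes θ from the leading term, and we do not match that.

## 5 Lower Bounds

This section uses binary classes and $\nu=0$. A learner *succeeds with $(n,Q)$* on a family of distributions if it reads $n$ examples and, on every member, with probability at least $3/4$, makes at most $Q$ requests and outputs a predictor with $er\le\epsilon$. Since $er\le err$, the lower bounds also apply to learners that aim for surrogate risk ε. Markov's inequality puts Theorem 1 in this form at the cost of constant factors.

Call a learner *request-driven* if it requests only the current example and leaves its state unchanged in rounds without a request. The margin algorithm is of this kind.

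**Theorem 2.** *There are absolute constants $c>0$ and $q_0$ with the following property. Let $q\ge q_0$ be prime, $\epsilon\le1/(4q^2)$ and $N=q^k\ge\epsilon^{-100}$. There is a class with a proper $(k+1,k)$-learner of $O(k^2\log q)$ bits, and a family of noise-free distributions with $\theta=O(q\log(1/\epsilon))$, for which the following holds.*

*Suppose a learner with memory $S$, where $\log(1/\epsilon)\le S\le q\log(1/\epsilon)$, succeeds with $(n,Q)$ and $Q\le c/\epsilon$. Then:*

*(a) $nS\ge cq/\epsilon$;*

*(b) if the learner is request-driven, then $n>N^{1/100}$.*

For example, take $\epsilon=1/(4q^2)$ and $k=1000$. LAPS uses $O(\log^2q)$ bits, $\tilde O(q)$ labels and $\tilde O(q^3)$ examples. By (a), this stream length is optimal up to logarithms at that memory.

Part (a) also shows that obtaining these savings on a stream of passive length $\tilde O(1/\epsilon)$, as DHM does, takes $\tilde\Omega(q)$ bits. By (b), a request-driven learner with $q$ bits needs $\Omega(q^2)$ labels even on a stream of length $q^{10}$.

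Without a proper learner, a longer stream need not help any algorithm.

**Theorem 3.** *Let $q$ be prime, $N=q^k$ and $8\epsilon\le\min\{1/q,10^{-3}\}$. There is a class with $\log|H|$ and $\log|\mathcal X|$ both $\Theta(\log N)$, and a family of noise-free distributions with $q/2\le\theta\le4q$, such that:*

*(a) The class has an improper $(2k+1,2k)$-learner of $O(k^2\log q)$ bits, which succeeds passively with $O(k/\epsilon)$ labels. Every passive learner needs $\Omega(k/\epsilon)$ labels.*

*(b) An active learner with $O(q\log^2N)$ bits succeeds with $Q=O(q\log N)$ and $n=O(k/\epsilon+q\log N)$.*

*(c) If $S\le q\log^2N/4000$ and $k/\epsilon\le n\le N^{1/50}/2$, every learner with memory $S$ that succeeds with $(n,Q)$ has*
$$Q=\Omega\Big(\frac k\epsilon\cdot\frac{\log q}{\log n}\Big).$$

When $n$ is polynomial in $q$, the bound in (c) is the passive label complexity up to a constant. Thus a constant-factor change in memory can move the label complexity from $O(q\log N)$ to $\Omega(k/\epsilon)$.

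The proofs are in Appendix B. Theorem 2 combines a planted repeated item, as in the needle problem [Lovett and Zhang, 2023], with a bounded-storage argument in the spirit of Nisan and Zuckerman [1996]. Theorem 3 uses a version of the moment potential of Raz [2017] and Garg et al. [2018], applied to a distinguishing problem as in Garg et al. [2020]. The idea that likelihood ratios close to one strengthen the memory bound is from Garg et al. [2021].

## 6 Conclusion

Given a proper online learner, a bound on the best risk and the ability to hold one example, pseudo-labels move the disagreement coefficient out of the memory and into the length of the unlabeled stream. In the worst case this exchange is optimal up to logarithms, and it fails without properness or without the use of unrequested examples. Convex surrogates are useful here because gradient descent is a proper learner with small memory. It remains open whether θ can also be removed from the leading label term at the same memory.

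## A Proofs of the Upper Bounds

### A.1 Analysis of the test

**Lemma 1.** *Suppose $R\ge\nu+B\,er(f)$ and $R\ge\nu+\epsilon$.*

*(i) If $f(x)h^*(x)\le\mu$, then TEST$(x,f,R)$ returns REQUEST with probability at least $1-\delta$.*

*(ii) For random $x$, it returns REQUEST with probability at most $24a\theta R+\delta$.*

*(iii) For random $x$, it reads $O(a\theta G\log(1/\epsilon))$ examples in expectation.*

*Proof.* Write $err_f(h)=\mathbb E\,\ell(h(x),f(x))$. For $h\in H$ we have $|err_f(h)-err(h)|\le B\,er(f)$. In particular, $err_f(h^*)\le R$.

(i) By Lemma 4, with probability at least $1-\delta$, the loss of $h^*$ on the first $t$ fresh steps is at most $2Rt+B\lambda$ for all $t$. By (2), its loss on each forced step is at most $\kappa_0$. Apply (1) to any prefix of the test and subtract $a\kappa_0$ for each forced step. This gives
$$\Lambda\le a(2Rt+B\lambda)+d\le2aRt+aG.$$
So the test does not stop early.

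(ii) Define
$$\Gamma(x)=\inf\{err_f(h):h\in H,\ \ell(h(x),-f(x))<\kappa\}.$$
Let $r\ge R$. If $\Gamma(x)<r$, a witness $h$ satisfies $err(h)+err(h^*)\le r+R$, so $h\in B_{2r}$. Moreover, $\mathbb P[f\ne\operatorname{sgn}h^*]\le er(f)+\nu\le r$. Hence $\mathbb P[\Gamma<r]\le2\theta r+r$. Taking limits from the right,
$$\mathbb P[\Gamma\le r]\le3\theta r\qquad(r\ge R).\tag{3}$$

Because $\mathcal L$ is proper, the loss on every fresh step has conditional mean at least $\Gamma(x)$. If the test returns REQUEST, these losses sum to at most $\Lambda\le3aRT$. Outside an event of probability δ, Lemma 4 then gives
$$T\,\Gamma(x)\le6aRT+2B\lambda\le8aRT.$$
So an $x$ with $\Gamma(x)>8aR$ is requested with probability at most δ. Now apply (3).

(iii) Let $\tau\le T$ be the number of fresh steps. By (3), points with $\Gamma\le8aR$ contribute at most $24a\theta G+1$ to $\mathbb E\tau$. If $\Gamma(x)=\infty$, then $\tau=0$.

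For any other $x$, the test had not stopped before its last fresh step, so the fresh losses sum to at most $2aR\tau+aG+B$. Optional stopping gives
$$\Gamma(x)\,\mathbb E[\tau\mid x]\le2aR\,\mathbb E[\tau\mid x]+2aG,$$
and therefore $\mathbb E[\tau\mid x]\le3aG/\Gamma(x)$. Finally, by (3) and $R\ge\epsilon$,
$$\mathbb E\,\frac{\mathbb I\{\Gamma>R\}}{\Gamma}\le\int_0^{1/R}\mathbb P[\Gamma<1/u]\,du\le1+3\theta\ln(1/\epsilon).\qquad\square$$

### A.2 Proof of Theorem 1

The memory claim follows by counting the old committee, the new committee, the trainer and the test copy.

**One epoch.** Condition on the past, and suppose $er(f_{j-1})\le\zeta_{j-1}$. This holds for $j=1$, since $\zeta_0\ge1$. Lemma 1 then applies with $R=R_j$.

Each test ends at a stopping time, so the triples $(x,y,y')$ of the epoch are i.i.d. Let $err'$ denote risk with respect to $y'$. Call a triple *bad* if its label is not requested although $f_{j-1}(x)h^*(x)\le\mu$. This has probability at most δ. An unrequested triple that is not bad has $y'h^*(x)>\mu\ge0$. Therefore
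$$err'(h^*)\le\nu+B\delta,\qquad\mathbb P[y'\ne y,\ \text{not bad}]\le\nu,\qquad er(h)\le err'(h)+\nu+\delta.\tag{4}$$

Apply Lemma 4 to the losses of $h^*$, then (1), then Lemma 4 to the losses of the trainer. With probability at least $1-2\delta$,
$$\sum_ierr'(h_i)\le4an_j(\nu+B\delta)+4aG.$$
Since $5B\delta\le2^{-j}$, the average of $er(h_i)$ is then at most $5a(\nu+2^{-j})=\zeta_j/24$.

Call an iterate good if its error is at most $\zeta_j/6$. A random iterate is good with probability at least $3/4$. By Hoeffding's inequality, at least $2K/3$ committee members are good, except with probability $e^{-K/72}\le\delta$. Whenever the majority errs, at least $K/6$ good members then err. Markov's inequality gives $er(f_j)\le\zeta_j$.

By induction, all epochs start from an accurate classifier, except with probability at most $3j^*\delta\le\epsilon/(20B)$.

**Labels and stream.** We have $R_j\le241aB(\nu+2^{-j})$. By Lemma 1(ii), an epoch that starts accurately makes $O(a^2B\theta G(1+2^j\nu))$ requests in expectation. By Lemma 1(iii), it reads $O(n_ja\theta G\log(1/\epsilon))$ examples in expectation.

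Any run makes $O(G/\epsilon)$ requests and reads $O(G^2/\epsilon^2)$ examples. So the failure event adds only $O(G)$ and $O(G^2/\epsilon)$ to the two expectations. Summing over $j$ proves parts 3 and 4.

**Risk.** Suppose the last epoch starts accurately. Taking expectations in (1) gives
$$\mathbb E\,err'(\hat h)\le a\,err'(h^*)+\epsilon/2.$$
With (4) and the failure probability, this proves the bound on $er(\hat h)$.

For the clipped predictor we claim that, pointwise,
$$\ell(\bar h,y)-\ell(h^*,y)\le\ell(\hat h,y')-\ell(h^*,y')+\varphi(\bar\mu)+\Delta\,\mathbb I\{y'\ne y,\text{ not bad}\}+2B\,\mathbb I\{\text{bad}\}.$$
Clipping raises a loss by at most $\varphi(\bar\mu)$. This settles the bad case and the case $y'=y$. In the remaining case, $yh^*(x)<-\mu$. The left side is then at most $\varphi(-\bar\mu)-\varphi(-\mu)$, while $\ell(h^*,y')\le\varphi(\mu)$. This proves the claim.

Taking expectations and using (4),
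$$\mathbb E\,err(\bar h)\le(a+\Delta)\nu+\varphi(\bar\mu)+\epsilon/2+(a+1)B\delta.$$
On the failure event $err(\bar h)\le B+\varphi(\bar\mu)$, which adds at most $\epsilon/20$. This proves part 2. □

### A.3 Proof of Corollary 1

Projected gradient descent from zero with step $s$ has regret at most $W^2/(2s)+(s/2)\sum_t\|\nabla_t\|^2$ on convex losses [Zinkevich, 2003]. Both losses satisfy $(\varphi')^2\le4\varphi$. Taking $2s=\alpha/(1+\alpha)$ and rearranging gives a proper $(1+\alpha,4W^2/\alpha)$-learner for every $\alpha\in(0,1]$.

Suppose $\kappa=\varphi(-\mu')$ with $\mu'>0$. Let $h\in B_\gamma$ witness the event in the definition of θ at $x$, and put $b=\operatorname{sgn}h^*(x)$. Then $bh(x)<\mu'$, so the affine halfspace $\operatorname{sgn}(h-b\mu')$ disagrees with $h^*$ at $x$. Its error is at most
$$\mathbb P[yh(x)\le\mu']\le(\nu+\gamma)/\varphi(\mu').$$
Its distance from $\operatorname{sgn}h^*$ is therefore at most $3\gamma/\varphi(\mu')$. Hence $\theta\le3\theta_{\rm lin}/\varphi(\mu')$.

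For the squared hinge loss, take $\alpha=\beta/4$, $\mu=1-\beta$, $\kappa_0=(2-\beta)^2$, $\mu'=1-\beta/2$ and $\bar\mu=1$. Then $\kappa/\kappa_0\ge(1+\beta/4)^2>a$, $\Delta=4\beta$, $B=(1+W)^2$ and $\theta\le12\theta_{\rm lin}/\beta^2$.

For the logistic loss, take $\alpha=1$, $\mu=0$, $\kappa_0=1$ and $\mu'=\ln7$. Then $\kappa=3$, $B=O(W)$ and $\theta\le16\theta_{\rm lin}$. In both cases Theorem 1 gives the claim. □

## B Proofs of the Lower Bounds

An *equation* is a pair $\xi=(u,b)\in\mathbb F_q^k\times\mathbb F_q$. A vector $s\in\mathbb F_q^k$ *satisfies* it if $\langle s,u\rangle=b$, and *violates* it otherwise. Put
$$\psi_s(\xi)=q\,\mathbb I\{s\text{ satisfies }\xi\}-1.$$
For uniform ξ, the satisfaction events have probability $1/q$ and are pairwise independent. Write $\operatorname{avg}$ for a uniform average, taken over all of $\mathbb F_q^k$ unless a set is indicated. For any set $U$ and any function $0\le F\le L$, it follows that
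$$\mathbb E\operatorname*{avg}_{s\in U}F(s)\psi_s(\xi)=0,\qquad\mathbb E\Big(\operatorname*{avg}_{s\in U}F(s)\psi_s(\xi)\Big)^2\le\frac{(q-1)L^2}{|U|}.\tag{5}$$

### B.1 Proof of Theorem 2

Let $\eta=4\epsilon$ and $M=\lceil q\ln(1/\eta)\rceil$. Here $o(1)$ denotes a quantity that tends to zero uniformly as $c\to0$ and $q_0\to\infty$.

**The class.** The domain consists of the equations and of a copy of $\mathbb F_q^k$, whose elements we call *candidates*. Let $P_s$ contain the candidate $s$ and all equations that $s$ satisfies. For each nonempty affine subspace $A$, the hypothesis $h_A$ is positive exactly on $\bigcap_{s\in A}P_s$.

We use the closure algorithm [Helmbold et al., 1990] with resets. It starts at $A=\mathbb F_q^k$. On a false negative $x$, it replaces $A$ by $\{s\in A:x\in P_s\}$. If that set is empty, or on a false positive, it resets.

A phase between resets has at most $k$ mistakes before its last one, since each lowers the dimension. While a comparator $h_{A^*}$ makes no mistake in the phase, we have $A^*\subseteq A$, so no reset occurs. Hence this is a proper $(k+1,k)$-learner, and it uses $O(k^2\log q)$ bits.

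**The distributions.** Draw $z$ uniformly. Draw $C=(\xi_1,\dots,\xi_M)$ independently and uniformly among the equations that $z$ violates. With probability $1/2$, an example is a uniformly chosen entry of $C$. Otherwise it is a candidate, which is *planted* as $z$ with probability η and is uniform otherwise. The target is $h_{\{z\}}$, so $z$ is the only positive example.

Let $Z$ be the set of vectors that violate all of $C$. By pairwise independence,
$$\mathbb E|Z|/N\le(1-1/q)^M+1/N\le2\eta.$$
Our family consists of the pairs $(z,C)$ with $|Z|\le20\eta N$. It has prior probability at least $0.9$.

A hypothesis at distance less than $1/(2M)$ from the target is negative on $C$. Within the support it can therefore differ from the target only on the candidates in $Z$, whose mass is at most $10.5\eta$. Thus $\theta\le\max\{2M,42\}$ on the family.

It suffices to show that a learner contradicting (a) or (b) has success probability $o(1)$ under the prior. By averaging, we may fix its seed.

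**A change of measure.** Let $\mathbb E_0$ denote expectation when $C$ consists of independent uniform equations. Let
$$\Pi(s)=\prod_{i\le M}\Big(1-\frac{\psi_s(\xi_i)}{q-1}\Big).$$
The prior has density $\Pi(z)$ with respect to uniform $(z,C)$. So for any random function $F$ generated from $C$ without reference to $z$,
$$\mathbb E\,F(z)=\mathbb E_0\operatorname{avg}(F\,\Pi).\tag{6}$$

**Lemma 2.** *Let $\mathcal F$ be a fixed family of at most $N^{q/20}$ functions $\mathbb F_q^k\to[0,1]$. Let $\Pi'$ be the product of any fixed subset of the factors of Π. Then*
$$\mathbb E_0\max_{F\in\mathcal F}\big(\operatorname{avg}(F\,\Pi')-3\operatorname{avg}F\big)_+\le4N^{-0.24}.$$

*Proof.* We have $M\le1/\eta\le N^{0.01}$, and every partial product is at most $\eta^{-3}\le N^{0.03}$. Fix $F$ and multiply in the factors one at a time. Each step multiplies the average by at most $1+1/(q-1)$.

Call a step exceptional if it increases the average by more than $N^{-1/4}$. By (5) and Chebyshev's inequality, this has conditional probability at most $N^{-0.44}$. So there are at least $q-1$ exceptional steps with probability at most $N^{-0.43(q-1)}$.

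With fewer exceptional steps, the final average is at most $e(\operatorname{avg}F+MN^{-1/4})$. A union bound over $\mathcal F$ leaves a failure probability of at most $N^{-0.33}$. On failure the average is still at most $N^{0.03}$. □

**The simulated learner.** Run the learner with every request answered $-1$, and suppress all requests after the first $Q$. With its counter, this program has at most $2^{2S}\le N^{q/20}$ states. On successful runs it agrees with the true learner until the label of $z$ is requested. An unplanted candidate equals $z$ with total probability at most $n/N=o(1)$, so only planted rounds matter.

An output with error at most ε is positive on $z$ and on at most $2\eta N$ candidates. Call this event $\mathcal E$. Let $F_v$ be the indicator of the candidates predicted positive from final state $v$, or zero if there are more than $2\eta N$ of them. By (6) and Lemma 2, any run of the program generated from $C$ without reference to $z$ satisfies
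$$\mathbb P[\mathcal E]\le6\eta+4N^{-0.24}=o(1).\tag{7}$$

**Part (b).** Let $n\le N^{1/100}$, and let the simulated learner skip the planted rounds. This run does not refer to $z$. Since the true learner is request-driven, the two runs agree until a planted round is requested.

Let $F_t$ be the indicator of the candidates that the simulation would request in round $t$. An unplanted candidate arrives with probability $(1-\eta)/2$, so $\sum_t\mathbb E_0\operatorname{avg}F_t\le3Q$. By (6) and Lemma 2, a planted round would be requested with probability at most
$$\frac\eta2\sum_t\mathbb E\,F_t(z)\le\frac\eta2\big(9Q+4nN^{-0.24}\big)=o(1).$$
Together with (7), this proves (b).

**Part (a).** Suppose $nS<cq/\epsilon$. Round $n$ up to a multiple of $q$, and split the stream into blocks of $q$ rounds. Then $\eta Sn/q=o(1)$ and $n\le N^{0.02}$.

In any block with two or more planted rounds, replace those rounds by uniform candidates. This alters the stream with probability at most $(n/q)q^2\eta^2=o(1)$.

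*Mark* a round if the simulation requests it within its block or has it in a slot at the end of that block. Every round that is ever requested is marked. The *outcome* of a block is its final state, together with a flag saying whether a planted round of the block was marked. Success thus requires a raised flag or $\mathcal E$.

We compare the sequence of outcomes with that of the *null run*, which has no planted rounds. The null run raises no flag and satisfies (7).

Fix $z$, $C$ and the *schedule*, which specifies the rounds that show equations and their indices in $C$. Consider a block entered in state $v$. Let $P_0$ be the null law of its outcome. Let $P_{i,z}$ be the law when only its $i$-th candidate $X_i$ is planted. The actual law $P^z$ is a mixture of $P_0$ and the $P_{i,z}$, with weight at most η on each $P_{i,z}$.

Write $\mathsf h^2(P,P')=1-\sum\sqrt{PP'}$. This function is convex, $\mathsf h$ is a metric, and $\mathsf h^2\le\min\{\mathrm{TV},\mathrm{KL}/2\}$. Let $V$ be the final state of the block in the null run. Passing through the law of $(V,0)$ given $X_i=z$, we obtain
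$$F_v(z):=\mathsf h^2(P_0,P^z)\le\eta\sum_i\Big(\mathrm{KL}\big(P_{V\mid X_i=z}\,\big\|\,P_V\big)+2\,\mathbb P[i\text{ is marked}\mid X_i=z]\Big).$$

Average this over all $z\in\mathbb F_q^k$. The divergences become the mutual informations $I(X_i;V)$. The $X_i$ are independent, so these sum to at most the entropy of $V$, which is at most $2S$. The number of marked rounds is at most $S$ plus the number of requests in the block. Hence
$$\operatorname{avg}F_v\le\eta\big(4S+2\,\mathbb E[\text{requests in the null block}\mid v]\big).$$

Given the schedule, the family $\{F_v\}$ depends on $C$ only through the at most $q$ equations shown in the block. Their factors in Π multiply to at most $(1-1/q)^{-q}\le4$. Condition on these equations and apply Lemma 2 to the other factors.

Let Σ be the sum of $F_v(z)$ over all blocks, where $v$ is the state in which the null run enters the block. By (6),
$$\mathbb E\,\Sigma\le12\eta\,(4Sn/q+2Q)+16nN^{-0.24}=o(1).$$
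By Lemma 5, the actual and null outcome sequences are at total variation distance $o(1)$, on average over $z$, $C$ and the schedule. So a raised flag or $\mathcal E$ has probability $o(1)$, which proves (a). □

### B.2 An indistinguishability lemma

For $\eta\le1/q$, let $D_s$ be the following law on equations. With probability η it draws uniformly among those that $s$ satisfies, and otherwise uniformly among those that $s$ violates.

For $I\subseteq[n]$, define $\mathbb P_I$ by drawing $s$ uniformly and then $\xi_1,\dots,\xi_n$ independently. For $t\in I$, $\xi_t$ is uniform among the equations that $s$ satisfies. For $t\notin I$, it has law $D_s$. Let $\mathbb P_0$ make all the equations independent and uniform.

**Lemma 3.** *Let $\log N\ge150$ and $\max\{q,n,q^{|I|}\}\le N^{1/50}$. Every deterministic one-pass program with $S'\le q\log^2N/1000$ bits satisfies*
$$\mathbb P_I[\text{accept}]\le\mathbb P_0[\text{accept}]+3N^{-0.35}.$$

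*Proof.* All expectations are under $\mathbb P_0$, and $V_t$ is the state after round $t$. Given $s$, the density of $\xi_t$ under $\mathbb P_I$ is $1+\alpha_t\psi_s$. Here $\alpha_t=1$ for $t\in I$, and $\alpha_t=-(1-q\eta)/(q-1)$ otherwise.

*Truncated likelihoods.* Put $L=N^{1/10}$ and $q_t=q^{|I\cap[t]|}$. Starting from $\sigma_0=\sigma_0^+=1$, define
$$\sigma_t^+(v,s)=\mathbb E\big[\sigma_{t-1}(V_{t-1},s)(1+\alpha_t\psi_s(\xi_t))\mid V_t=v\big],\qquad\sigma_t=\min\{\sigma_t^+,Lq_t\}.$$
By induction, $\mathbb P_I[V_t=v\mid s]\ge\mathbb P_0[V_t=v]\,\sigma_t(v,s)$. Summing over the rejecting states, it suffices to bound $\omega_n$, where
$$\omega_t=\mathbb E\,\big|\operatorname{avg}\sigma_t(V_t,\cdot)-1\big|.$$

Let $U_t(v)=\{s:\sigma_t^+(v,s)>Lq_t\}$. This set is empty for $t\in I$, and $\sigma_t^+\le2Lq_t$ for all $t$. So (5) and Jensen's inequality give
$$\omega_t\le\omega_{t-1}+Lq_n\Big(\sqrt{q/N}+\mathbb E|U_t(V_t)|/N\Big).\tag{8}$$

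*A potential for each fixed set.* Fix $U$ with $|U|\ge nqL^4$, and let $m=(q-1)\ln L$. Define
$$\Phi_t=\mathbb E\Big(1+q_t^{-1}\operatorname*{avg}_{s\in U}\sigma_t^+(V_t,s)\Big)^m.$$
Then $\Phi_0=2^m$. For $t\in I$ the density is at most $q$, so Jensen's inequality gives $\Phi_t\le\Phi_{t-1}$.

For $t\notin I$, put
$$A=q_t^{-1}\operatorname*{avg}_{s\in U}\sigma_{t-1}(V_{t-1},s),\qquad Y=\alpha_tq_t^{-1}\operatorname*{avg}_{s\in U}\sigma_{t-1}(V_{t-1},s)\psi_s(\xi_t).$$
By Jensen's inequality,
$$\Phi_t\le\mathbb E(1+A+Y)^m\le\mathbb E\big[(1+A)^me^{mY/(1+A)}\big].$$
Given $V_{t-1}$, (5) shows that $Y$ has mean zero and second moment at most $L^2/((q-1)|U|)$. Since $\psi_s\ge-1$, also $Y\le A/(q-1)$, so the exponent is at most $\ln L$.

We have $e^x\le1+x+Lx^2/2$ for $x\le\ln L$, and $(\ln L)^2/2\le L$. Therefore
$$\Phi_t\le(1+qL^4/|U|)\,\Phi_{t-1}.$$
It follows that $\Phi_t\le e\,2^m$ for all $t\le n$.

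*A union bound over states.* If $|U_t(v)|\ge nqL^4$, apply this bound with $U=U_t(v)$. It gives $\mathbb P_0[V_t=v]\le e(2/L)^m$. Since $m\log(L/2)\ge0.003\,q\log^2N$, all such states together have probability at most
$$e\,2^{S'}(2/L)^m\le N^{-1/2}.$$
Substituting in (8),
$$\omega_n\le nLq_n\big(\sqrt{q/N}+nqL^4/N+N^{-1/2}\big)\le N^{0.14}\cdot3N^{-0.49}.\qquad\square$$

### B.3 Proof of Theorem 3

Let $\eta=8\epsilon$. An example is a triple $(\xi,i,j)$, with ξ an equation, $i\in[k]$ and $j\in\{0,1\}$. For $s\in\mathbb F_q^k$ and $w\in\{0,1\}^k$, the hypothesis $h_{s,w}$ is positive when $s$ satisfies ξ and $j=w_i$. For target $h_{s,w}$, draw $\xi\sim D_s$ and draw $(i,j)$ independently and uniformly. Call an example *rare* if $s$ satisfies ξ.

**The disagreement coefficient.** By pairwise independence, a hypothesis with $s'\ne s$ has error between $1/(4q)$ and $1/q$. A hypothesis with $s'=s$ errs only on rare examples, which have mass η. Hence $\theta\le\max\{8,4q\}=4q$. Also $B_{1/q}=H$, and its disagreement region contains every example with $u\ne0$. Hence $\theta\ge q/2$.

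**Part (a).** Store a basis of the equations in positive examples, and the bits $w_i$ that these examples reveal. Predict $+1$ only when the stored information implies it. Reset on a false positive or when the stored information becomes inconsistent.

Every other mistake adds a basis vector or a bit. As in B.1, this gives a $(2k+1,2k)$-learner. On noise-free data its error never increases, so its expected error after $n$ examples is at most $2k/n$.

Conversely, let $w$ be uniform. A passive sample of size $n$ reveals a given $w_i$ with probability at most $n\eta/k$. So the expected error on rare examples is at least $(\eta/2)(1-n\eta/k)$. Success bounds this expectation by $\frac34\cdot\frac\eta8+\frac\eta4$. Thus $n\ge5k/(16\eta)$.

**Part (b).** Request and store the first $\lceil4q\ln(8|H|)\rceil$ examples. With probability at least $7/8$, they eliminate every hypothesis with $s'\ne s$.

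During the next $\lceil5k/\eta\rceil$ rounds, request one rare example for each index $i$. The rare examples whose index remains unseen have expected mass at most $\eta e^{-5}$. This mass exceeds ε with probability at most $1/8$.

**Part (c).** Let $J=\lfloor\log N/(50\log(2n))\rfloor$, so that $1\le J\le k/50$. We show that $Q\ge J/(10\eta)$, and may assume $Q\le n$.

Extend the learner by $\lceil16J/\eta\rceil\le n$ rounds, in which it requests every example that its output predicts positive. If the output has error at most ε, the number of true positives in these rounds is binomial with mean at least $6J$. The number of false positives has mean at most $9J/4$.

By Chebyshev's and Markov's inequalities, with probability at least $1/2$ there are at least $J$ true positives and at most $9J$ false positives. So with probability at least $3/8$, the extended learner receives $J$ positive answers within its first $Q'=Q+10J$ requests. Fix $w$ and take $s$ uniform. By averaging, fix the seed and all pairs $(i_t,j_t)$ so that this probability is preserved.

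For each set $I$ of $J$ rounds, define a program $\mathcal A_I$ that reads the equations and simulates the extended learner. It answers $+1$ exactly on requests for rounds in $I$. It accepts if all of them are requested within the first $Q'$ requests. The program needs the learner's state, one bit per slot and two counters, which is at most $q\log^2N/1000$ bits. So Lemma 3 applies to it, with length at most $2n$.

Suppose the true run receives $J$ positive answers in time, and let $I$ be the rounds of the first $J$. Then $s$ satisfies the equations of those rounds, and $\mathcal A_I$ accepts. Therefore
$$\frac38\le\eta^J\sum_I\mathbb P_I[\mathcal A_I\text{ accepts}]\le\eta^J\sum_I\mathbb P_0[\mathcal A_I\text{ accepts}]+(2n)^J\cdot3N^{-0.35}.$$

On a fixed sequence of equations, the positions of the $J$ positive answers among the first $Q'$ requests determine the run, and hence $I$. So at most $\binom{Q'}J$ of the programs accept. It follows that
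$$\frac38\le\Big(\frac{eQ'\eta}J\Big)^J+3N^{-0.33}.$$
This gives $Q'\ge J/(3e\eta)$. Since $\eta\le10^{-3}$, we conclude that $Q\ge J/(10\eta)$. □

## C Some technical lemmas

**Lemma 4.** *Let $Y_t\in[0,B]$ be adapted, with conditional means $m_t$, and let $\lambda=\ln(1/\delta)$. Each of the following holds for all $t$ simultaneously, with probability at least $1-\delta$:*
$$\sum_{i\le t}Y_i\le2\sum_{i\le t}m_i+B\lambda,\qquad\sum_{i\le t}m_i\le2\sum_{i\le t}Y_i+2B\lambda.$$

*Proof.* For $u\in[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. So $\exp(\sum_i(Y_i-2m_i)/B)$ and $\exp(\sum_i(m_i/2-Y_i)/B)$ are nonnegative supermartingales. Apply Ville's inequality. □

The last lemma is a discrete form of a bound of Kabanov et al. [1986].

**Lemma 5.** *Let $P$ and $P'$ be laws on finite sequences, given by their conditional laws at each step. Let Σ be the sum, along a sequence, of $\mathsf h^2$ between these conditional laws. For every $r\in(0,1)$,*
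$$\mathrm{TV}(P,P')\le\mathbb E_P\Sigma/r+\sqrt{2r}.$$

*Proof.* Let $P''$ follow $P'$ while the running sum, including the current step, is at most $r$, and follow $P$ afterwards. Along every sequence, the conditional affinities $1-\mathsf h^2$ between $P$ and $P''$ have product at least $1-r$.

Dividing each conditional $\sqrt{PP''}$ by its affinity gives a probability kernel. So $\sum\sqrt{PP''}$ is an average of these products. Hence $\mathsf h^2(P,P'')\le r$ and $\mathrm{TV}(P,P'')\le\sqrt{2r}$.

The laws $P'$ and $P''$ agree on $\{\Sigma\le r\}$. Thus every event $E$ satisfies
$$P'(E)\ge P(E)-P(\Sigma>r)-\sqrt{2r}.$$
Markov's inequality finishes the proof. □
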